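# Convergence Conditions for Capped Frobenius Norm Tensor Completion With Varying Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—The CFN-RTC algorithm of Li, Wang, Shi, So, and Sidiropoulos completes a tensor by alternating hard thresholding of the residual with proximal updates of tensor ring cores. Its main theorem asserts bounded iterates and a subsequence converging to a critical point. We show that boundedness fails on an open set of data and initial points, and we replace the subsequence statement by a dichotomy. For almost all data, every initial point, and every nonincreasing threshold sequence whose limit is not the magnitude of an observed entry, either the cores tend to infinity or the whole sequence converges to a critical point. No condition is placed on how fast the threshold settles. In the convergent case with a positive limiting threshold, the outlier set is eventually constant and the errors of the fitted inlier entries are summable, even at degenerate critical points. For arbitrary data, the dichotomy holds for the cores when the limiting threshold avoids an explicit finite set. For the original median rule, the generic result holds from almost every initial point if the limiting threshold is zero or the residual median satisfies a centering condition. If the threshold is rounded to fixed precision, it holds from every initial point. A second example shows that the outlier variable can oscillate forever at an excluded threshold.**

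***Index Terms*—Capped Frobenius norm, error bound, Łojasiewicz inequality, proximal block coordinate descent, tensor completion, tensor ring.**

## I. Introduction

Tensor completion estimates a multiway array from some of its entries by fitting a low-rank model. When a few observations carry gross errors, least squares is unreliable, and a natural remedy is to cap each squared residual. Li et al. [1] combine this loss with the tensor ring model [2]. Their algorithm, CFN-RTC, assigns every residual above a threshold to an outlier variable and then updates the cores one at a time. The threshold is lowered during the run according to the median absolute deviation (MAD) of the residual.

The main theorem of that work [1, Th. 3] states, for third-order tensors, that the iterates are bounded and that a subsequence converges to a critical point. It leaves open whether the completed tensor converges, whether the outlier labels settle, and how fast either happens.

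The standard theory of whole-sequence convergence [3], [4], [5] does not answer these questions, for two reasons. First, the objective changes with a threshold that depends on the past and has no known rate of convergence. Second, the outlier update has no proximal term. When a residual crosses the threshold, the outlier variable jumps, while the objective may decrease by an arbitrarily small amount.

We overcome the second obstacle by using the homogeneity of the model in each slice. A label that changes infinitely often near an accumulation point forces an integer relation between the data and the limiting threshold. Excluding such relations also removes the first obstacle, except when the threshold tends to zero, which needs a separate counting argument. The results below hold for every order and all ranks, and the threshold is nonincreasing unless stated otherwise.

1) For almost all data, suppose that the limiting threshold is not the magnitude of an observation. Then either the cores tend to infinity or the whole sequence converges (Theorem 3). In the latter case, if the limiting threshold is positive, the labels settle and the fitted inlier errors are summable, whatever the Łojasiewicz exponent.
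2) For arbitrary data, the cores either tend to infinity or converge if the limiting threshold avoids an explicit finite set. Two further sufficient conditions apply on that set (Theorem 2).
3) The conclusions in 1) hold for the MAD rule for almost all data and initial points, provided that the limiting threshold is zero or the residual median is suitably centered. For a rounded rule, they hold for almost all data and every initial point (Theorem 4).
4) For CFN-RTC itself, the completed tensor can tend to infinity, so [1, Th. 3] needs an additional hypothesis. The outlier variable can also fail to converge in a bounded run (Propositions 2 and 3).

Section II fixes the notation and reviews earlier work. Section III states the convergence results, Section IV gives the counterexamples, and Section V concludes. The proofs are in the appendices.

## II. Background

### A. Notations

Let $N\ge2$. Let $\Phi$ be the set of observed positions of an $I_1\times\cdots\times I_N$ tensor, with $P=|\Phi|$ and data $m=(m_i)_{i\in\Phi}$. The cores $\mathcal Y_n\in\mathbb R^{R_n\times I_n\times R_{n+1}}$, where $R_{N+1}=R_1$, are collected in $Y$. For $i=(l_1,\dots,l_N)$, the fitted value and the residual are
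$$x_i(Y)=\operatorname{tr}\big(\mathcal Y_1(:,l_1,:)\cdots\mathcal Y_N(:,l_N,:)\big),\qquad r_i(Y)=m_i-x_i(Y).$$
The vectors $x$ and $r$ are indexed by $\Phi$. For $J\subseteq\Phi$, their restrictions are $x_J$ and $r_J$, and $f_J=\|r_J\|^2$. A *slice* is a set $\sigma=\{i\in\Phi:l_n=l\}$ with $n$ and $l$ fixed.

Norms are Euclidean, and "almost all" refers to Lebesgue measure. The positive constants $c,C$ may change from line to line and may depend on the run, but not on iteration indices.

### B. Basic Operations

The capped objective is
$$F_\theta(Y)=\sum_{i\in\Phi}\min(r_i(Y)^2,\theta^2)=\min_{J\subseteq\Phi}\big[f_J(Y)+(P-|J|)\theta^2\big].\tag{1}$$
By [1, Th. 1 and Lemma 2], it is the minimum over $S\in\mathbb R^\Phi$ of
$$\mathcal L_\theta(S,Y)=\|r(Y)-S\|^2+\sum_{i\in\Phi}\big[\theta^2-\max(\theta-|S_i|,0)^2\big].$$
We call $(S,Y)$ *critical* for $\mathcal L_\theta$ if $\nabla_Y\mathcal L_\theta(S,Y)=0$ and $S$ minimizes $\mathcal L_\theta(\cdot,Y)$. This implies criticality in the sense of [1].

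Fix $\lambda>0$. Given $Y^k$ and a threshold $\theta_k\ge0$, CFN-RTC sets $r^k=r(Y^k)$ and
$$J_k=\{i:|r_i^k|<\theta_k\},\qquad S_i^{k+1}=\begin{cases}0,&i\in J_k,\\ r_i^k,&i\notin J_k.\end{cases}\tag{2}$$
Then, for $n=1,\dots,N$, it computes
$$\mathcal Y_n^{k+1}=\arg\min_{\mathcal Z}\ \|r(\mathcal Y^{k+1}_{<n},\mathcal Z,\mathcal Y^k_{>n})-S^{k+1}\|^2+\lambda\|\mathcal Z-\mathcal Y_n^k\|^2.\tag{3}$$
The threshold rule in [1] is
$$\theta_k=\min\big(\theta_{k-1},\,\kappa\operatorname{MAD}(r^k)\big),\qquad \operatorname{MAD}(r)=\operatorname{Med}(|r-\operatorname{Med}(r)|),\tag{4}$$
with default values $\theta_0=10$ and $\kappa=3\times1.4826$.

A *run* is an infinite sequence satisfying (2) and (3). Unless stated otherwise, $(\theta_k)$ is **any** nonincreasing sequence, possibly chosen adaptively, and its limit is $\theta_\infty$. A run *escapes* if $\|Y^k\|\to\infty$. Otherwise $(Y^k)$ has an accumulation point $Y^*$. For such a point, $\mathcal J(Y^*)$ is the family of sets $J$ such that $J_k=J$ along some subsequence with $Y^k\to Y^*$.

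### C. Related Work

The closest general result is due to Attouch et al. [3, Th. 9]: proximal alternating minimization of a Kurdyka–Łojasiewicz function either escapes or has finite length. That result and its multiblock extensions [4], [5] concern a fixed objective and require sufficient decrease in every block. The half-quadratic scheme of Deng et al. [6] secures this decrease by adding a proximal term for the auxiliary variable. For sums of pointwise minima of convex functions, Van Dessel and Glineur [7] prove that the accumulation points of relaxed alternating minimization are critical.

Finite stabilization of a support is known for iterative thresholding [8], [9]. There, successive differences of the thresholded variable tend to zero by descent, so jumps must stop. That estimate is unavailable for (2), and Proposition 3 shows that it can fail.

Our length and rate estimates build on the Łojasiewicz method [3], [10], [11]. For a constant threshold, convergence of the cores alone is a routine application of this method. The contributions here concern the varying threshold, the outlier variable, and a rate that does not involve the exponent.

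## III. Main Results

We first collect the estimates that are needed, then treat general thresholds, and finally specialize to the MAD rule.

### A. Basic Estimates

We use two known results, together with standard facts on semialgebraic sets [12].

*Lemma 1 [10]:* If $f$ is a polynomial and $Y^*$ is any point, there is $\alpha\in[1/2,1)$ such that, near $Y^*$,
$$|f(Y)-f(Y^*)|^\alpha\le C\|\nabla f(Y)\|.\tag{5}$$

We call $\alpha\in[1/2,1)$ an *exponent at* an accumulation point $Y^*$ if (5) holds for all $f_J$ with $J\in\mathcal J(Y^*)$. An exponent always exists.

The next statement is the Puiseux theorem with parameters, applied after a cell decomposition.

*Lemma 2 [13]:* Let $U\subseteq\mathbb R^p$ be nonempty and open, and let $y:U\times(0,1)\to\mathbb R^d$ be bounded and semialgebraic. There are an open ball $U'\subseteq U$, a number $\epsilon>0$, and an integer $q\ge1$ such that $(\mu,s)\mapsto y(\mu,s^q)$ extends analytically from $U'\times(0,\epsilon)$ to $U'\times(-\epsilon,\epsilon)$.

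Let $Y^{k,n}$ be the point reached after updating core $n$, so that $Y^{k,0}=Y^k$ and $Y^{k,N}=Y^{k+1}$. Define $d_k\ge0$ and $q_\sigma^k$ by
$$d_k^2=2\lambda\|Y^{k+1}-Y^k\|^2+\sum_{n=1}^N\|x(Y^{k,n})-x(Y^{k,n-1})\|^2,\qquad q_\sigma^k=\sum_{i\in J_k\cap\sigma}r_i^k\,x_i(Y^k).$$

*Lemma 3:* The following statements hold.

1) For arbitrary thresholds, $f_{J_k}(Y^{k+1})\le f_{J_k}(Y^k)-d_k^2$.
2) For arbitrary thresholds and each bounded set $B$, we have $\|\nabla f_{J_k}(Y^k)\|\le Cd_k$ whenever $Y^k\in B$.
3) For nonincreasing thresholds, $\sum_kd_k^2<\infty$, and $\sum_k|q_\sigma^k|/k<\infty$ for every slice $\sigma$.

The following lemma controls changes of labels.

*Lemma 4:* Let $\theta>0$, let $J\ne J'$, and let $D$ be their symmetric difference. Put $\eta_i=1$ on $J'\setminus J$ and $\eta_i=-1$ on $J\setminus J'$. For signs $\varepsilon_i=\pm1$, set
$$A_\sigma=\sum_{i\in D\cap\sigma}\eta_i(\varepsilon_im_i-\theta).$$

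1) If $\nabla f_J(Y)=\nabla f_{J'}(Y)=0$ and $r_i(Y)=\varepsilon_i\theta$ on $D$, then all $A_\sigma$ vanish.
2) If all $A_\sigma$ vanish and $|J|\ne|J'|$, then $\theta$ belongs to the finite set
$$\Theta(m)=\Big\{\tfrac1q\textstyle\sum_{i}e_im_i:\ e\in\{-1,0,1\}^\Phi,\ q\in\{1,\dots,P\}\Big\}.$$
3) If all $A_\sigma$ vanish and the $m_i$ are linearly independent over $\mathbb Q$, then $D=\{i\}$ and $\theta=|m_i|$ for some $i$.

Appendix A proves Lemmas 3 and 4. Note that $0\in\Theta(m)$.

Our last tool is an error bound for the fitted values that needs no rank or curvature assumption. Its proof adapts the classical Puiseux argument for the generic validity of Thom-type regularity conditions; see [14] for such conditions.

*Lemma 5:* Fix $J\subseteq\Phi$. For almost all $m_J$, every critical point $Y^*$ of $f_J$ has a neighborhood on which
$$\|x_J(Y)-x_J(Y^*)\|\le C\|\nabla f_J(Y)\|.\tag{6}$$
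For these data, $x_J$ takes finitely many values on the critical set of $f_J$.

Appendix B contains the proof. We call $m$ *generic* if its entries are linearly independent over $\mathbb Q$ and the conclusion of Lemma 5 holds for every $J$. Almost all data are generic. In particular, observations with a joint density are generic with probability one.

### B. Convergence Analysis

The first theorem applies also to runs that escape.

*Theorem 1:* Every run has the following properties.

1) $\|Y^k\|=o(\sqrt k)$.
2) Every accumulation point of $(S^k,Y^k)$ is critical for $\mathcal L_{\theta_\infty}$.
3) If $m$ is generic, $\theta_\infty>0$, and $\theta_\infty\ne|m_i|$ for all $i$, then $\sum_{k:\,J_{k+1}\ne J_k}1/k<\infty$.

Appendix C contains the proof. Next we treat the cores for arbitrary data.

*Theorem 2:* Let $Y^*$ be an accumulation point of $(Y^k)$, and let $\alpha$ be an exponent at $Y^*$. Assume one of the following conditions.

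a) All members of $\mathcal J(Y^*)$ have the same size. This holds whenever $\theta_\infty\notin\Theta(m)$.

b) $\sum_{k:\,Y^k\in B}(\theta_{k-1}-\theta_k)^{1-\alpha}<\infty$ for some neighborhood $B$ of $Y^*$.

c) $\alpha<1/\sqrt2$.

Then $\sum_kd_k<\infty$, so $(Y^k)$ has finite length and converges to $Y^*$. Under a), however slowly $\theta_k$ converges,
$$\|Y^k-Y^*\|=\begin{cases}O(\rho^k)\ \text{for some }\rho\in(0,1),&\alpha=1/2,\\ O\big(k^{-(1-\alpha)/(2\alpha-1)}\big),&\alpha>1/2.\end{cases}\tag{7}$$

Appendix D contains the proof. The following theorem is the main result.

*Theorem 3:* Let $m$ be generic. Consider a run that does not escape and satisfies $\theta_\infty\ne|m_i|$ for all $i\in\Phi$.

1) The whole sequence $(S^k,Y^k)$ converges to a critical point $(S^*,Y^*)$ of $\mathcal L_{\theta_\infty}$, and $\sum_k\|Y^{k+1}-Y^k\|<\infty$. This includes the case $\theta_\infty=0$.
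2) If $\theta_\infty>0$, then $J_k$ equals a fixed set $J$ for all large $k$, the rate (7) holds, and
$$\sum_k\|x_J(Y^k)-x_J(Y^*)\|<\infty,\qquad \|x_J(Y^k)-x_J(Y^*)\|=o(k^{-1/2}).\tag{8}$$
3) If $\theta_\infty>0$ and the Jacobian of $x_J$ has constant rank near $Y^*$, then $(S^k,Y^k)$ converges R-linearly.

The power of $k$ in (7) tends to zero as $\alpha\to1$. In contrast, (8) gives a mean error $O(1/K)$ over the first $K$ iterations for every order, size, rank, and exponent. The implied constant depends on the run.

For bounded runs, monotonicity of the threshold can be dropped, and at most one label can keep changing in the excluded case.

*Proposition 1:* Let $m$ be generic and let $(Y^k)$ be bounded.

1) The conclusions of Theorem 3 hold for any convergent thresholds, monotone or not, whose limit is positive and differs from every $|m_i|$.
2) If the thresholds are nonincreasing and $\theta_\infty=|m_i|$, then $J_k\setminus\{i\}$ is eventually a fixed set $J$, and $x_J(Y^k)$ converges.

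Appendix E proves Theorem 3 and Proposition 1.

### C. The Median Rule

Under (4), the limit $\theta_\infty$ depends on the data, so the equality $\theta_\infty=|m_i|$ cannot simply be dismissed as a null event. We treat it directly.

We also consider a *rounded rule*. Fix an integer $b\ge1$, and let $\mathbb G=\{n2^e:n,e\in\mathbb Z,\ 0\le n\le2^b\}$. Take $\theta_0\in\mathbb G$, and round $\kappa\operatorname{MAD}(r^k)$ to $\mathbb G$ before taking the minimum in (4).

*Theorem 4:* Fix $\lambda,\theta_0,\kappa>0$.

1) Use (4) with $\kappa>2$. For almost all $m$ and almost every $Y^1$, the conclusions of Theorem 3 hold if the run does not escape and either $\theta_\infty=0$ or
$$\limsup_k|\operatorname{Med}(r^k)|<(1-2/\kappa)\,\theta_\infty.\tag{9}$$
2) Use the rounded rule. For all $m$ and every $Y^1$, either the run escapes or the cores converge with finite length. For almost all $m$, the conclusions of Theorem 3 hold for every run that does not escape.

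Appendix F contains the proof. For the default $\kappa$, the factor in (9) exceeds $0.55$. The rule (4) is motivated in [1] by residuals centered at zero, and (9) is a weak form of that premise.

## IV. Counterexamples

Both examples use $N=3$, all ranks equal to one, and rule (4) with its default values. Thus $x_{ijl}=a_ib_jc_l$. As in [1, Th. 3], the iteration is not stopped.

### A. Escape on an Open Set

Consider the $4\times4\times2$ tensor with the seven observations
$$m_{111}=-1,\quad m_{121}=m_{211}=1,\quad m_{332}=m_{442}=3,\quad m_{342}=m_{432}=1.\tag{10}$$
The first three follow the familiar pattern for which a best rank-one fit with missing data need not exist [15]. The other four keep the MAD away from zero.

*Proposition 2:* There is a nonempty open set of pairs $(m,Y^1)$, with $m$ near (10), on which $x_{221}(Y^k)\to\infty$ for every $\lambda>0$.

Hence statements 1) and 2) of [1, Th. 3] do not hold as written. The divergence affects the output tensor, so rescaling the cores does not remove it. The alternative of escape is therefore needed even for generic data.

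### B. Oscillation at an Excluded Threshold

Consider the fully observed $2\times2\times2$ tensor with
$$m_{111}=12,\quad m_{211}=m_{121}=m_{112}=0,\quad m_{221}=m_{212}=m_{122}=-6,\quad m_{222}=10.\tag{11}$$

*Proposition 3:* For the data (11) and every sufficiently small $\lambda>0$, there is a run in which $\theta_k=10=|m_{222}|$ for all $k$, the cores converge, and $(S^k_{222})$ has both $0$ and $10$ as accumulation points.

Thus boundedness alone does not imply convergence of the whole sequence. Appendix G proves both propositions.

## V. Conclusion

For generic data and a nonincreasing threshold whose limit is not the magnitude of an observation, CFN-RTC either escapes or converges as a whole sequence. In the convergent case with a positive limiting threshold, its labels settle and its fitted inlier errors are summable. These results concern the iteration, and they do not assert that the limit is the true tensor.

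We have not determined whether the cores of every nonescaping run converge when all three conditions of Theorem 2 fail. We also do not know whether (9) can be removed for the unrounded rule.

## Appendix A: Proofs of Lemmas 3 and 4

*Proof of Lemma 3:* Put $Q(Y)=\|r(Y)-S^{k+1}\|^2$ and $\Delta_n=\mathcal Y_n^{k+1}-\mathcal Y_n^k$. By (2),
$$Q(Y)=f_{J_k}(Y)+\sum_{i\notin J_k}\big(x_i(Y)-x_i(Y^k)\big)^2.$$
Thus $Q\ge f_{J_k}$, with equal values and gradients at $Y^k$. Since $x$ is linear in each core, expanding the quadratic in (3) about its minimizer gives
$$Q(Y^{k,n-1})-Q(Y^{k,n})=\|x(Y^{k,n})-x(Y^{k,n-1})\|^2+2\lambda\|\Delta_n\|^2.$$
Summing over $n$ proves 1).

The optimality condition for (3) is
$$\nabla_nQ(Y^{k,n})=-2\lambda\Delta_n.\tag{12}$$
If $Y^k\in B$, then $S^{k+1}$ and $d_k^2\le f_{J_k}(Y^k)$ are uniformly bounded. All $Y^{k,n}$ therefore lie in a fixed ball, on which $\nabla Q$ is uniformly Lipschitz. Now (12) proves 2).

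For nonincreasing thresholds, (1) and statement 1) give
$$F_{\theta_{k+1}}(Y^{k+1})\le F_{\theta_k}(Y^k)-d_k^2-(P-|J_k|)(\theta_k^2-\theta_{k+1}^2).\tag{13}$$
Hence $\sum d_k^2<\infty$. With $H_k=1+\sum_{l\le k}d_l$, both $\|Y^{k,n}\|$ and $\|x(Y^{k,n})\|$ are at most $CH_k$.

Let $\sigma$ be a slice in mode $n$, and put $e^{n}=r(Y^{k,n})-S^{k+1}$. Taking the inner product of (12) with the corresponding lateral slice of $\mathcal Y_n^{k+1}$ yields
$$\Big|\sum_{i\in\sigma}e_i^{n}x_i(Y^{k,n})\Big|\le CH_kd_k.$$
The same sum with $e^0$ and $Y^{k,0}$ is $q_\sigma^k$. Moreover, $\|e^0\|\le\sqrt P\,\theta_1$ and
$$\|e^n-e^0\|=\|x(Y^{k,n})-x(Y^k)\|\le\sqrt N\,d_k.$$
Consequently $|q_\sigma^k|\le CH_kd_k$. Hardy's inequality, $\sum_k(k^{-1}\sum_{l\le k}d_l)^2\le4\sum_kd_k^2$, shows that $(H_k/k)$ is square summable. The Cauchy–Schwarz inequality completes 3). ∎

*Proof of Lemma 4:* Scaling the lateral slice associated with $\sigma$ scales $x_i$ for $i\in\sigma$ and leaves the other entries unchanged. Differentiating along this scaling, $\nabla f_J(Y)=0$ implies $\sum_{i\in J\cap\sigma}r_ix_i=0$. The same holds for $J'$. On $D$ we have $r_ix_i=\theta(\varepsilon_im_i-\theta)$, so subtraction gives $\theta A_\sigma=0$. This proves 1).

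Summing over the slices of one mode gives $(|J'|-|J|)\theta=\sum_{i\in D}\eta_i\varepsilon_im_i$, which proves 2).

For 3), suppose that $D$ has two elements. They differ in some coordinate, so two disjoint slices meet $D$. Their equations have the form $w_1=n_1\theta$ and $w_2=n_2\theta$, where $n_1,n_2$ are integers and $w_1,w_2$ are signed sums of data over disjoint nonempty sets. Independence gives $w_1,w_2\ne0$, so $n_1,n_2\ne0$. Then $n_2w_1-n_1w_2=0$ contradicts independence. Thus $D=\{i\}$, and its equation reads $\theta=\varepsilon_im_i$. ∎

## Appendix B: Proof of Lemma 5

The case $J=\emptyset$ is trivial. Otherwise write $f(y,\mu)=\|\mu-x_J(y)\|^2$. The bound fails for the data $\mu$ exactly when there is a critical point $y_0$ such that, for every $t\in(0,1)$, some $y$ satisfies
$$\|y-y_0\|<t,\qquad \|\nabla_yf(y,\mu)\|<t\,\|x_J(y)-x_J(y_0)\|.\tag{14}$$
The set of such $\mu$ is semialgebraic. If it is not null, it contains an open ball $U$.

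Choose $y_0(\mu)$ and $y(\mu,t)$ semialgebraically. After shrinking $U$, the map $y_0$ is bounded, and hence so is $y$. By Lemma 2, after shrinking again, $z(\mu,s)=y(\mu,s^q)$ extends analytically across $s=0$. By (14), $z(\mu,0)=y_0(\mu)$. Define the analytic maps
$$g=\nabla_yf(z,\mu),\qquad w=x_J(z)-x_J(y_0),\qquad E=f(z,\mu)-f(y_0,\mu).$$
Since $g(\mu,0)=0$, the chain rule gives
$$\partial_sE=\langle g,\partial_sz\rangle,\qquad \nabla_\mu E=(\partial_\mu z)^Tg-2w.\tag{15}$$
Also $E(\mu,0)=0$. If $g\equiv0$, then $E\equiv0$ and $w\equiv0$, which contradicts the strict inequality in (14).

Otherwise $g=s^a\tilde g$ with $\tilde g$ analytic and $\tilde g(\cdot,0)\not\equiv0$. By the first identity in (15), $E$ is divisible by $s^{a+1}$, and therefore so is $\nabla_\mu E$. By the second identity, $w$ is divisible by $s^a$. At any $\mu$ with $\tilde g(\mu,0)\ne0$, the ratio $\|w\|/\|g\|$ stays bounded as $s\downarrow0$. This contradicts $\|g\|<s^q\|w\|$ and proves (6).

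By (6), $x_J$ is locally constant on the critical set. That set is algebraic and has finitely many connected components, which proves the last claim. ∎

## Appendix C: Proof of Theorem 1

Square summability of $(d_k)$ gives $H_k=o(\sqrt k)$, which proves 1).

Let $Y^*$ be an accumulation point and $J\in\mathcal J(Y^*)$. Lemma 3 and (2) give
$$\nabla f_J(Y^*)=0,\qquad |r_i(Y^*)|\le\theta_\infty\ \ (i\in J),\qquad |r_i(Y^*)|\ge\theta_\infty\ \ (i\notin J).\tag{16}$$
Suppose $(S^k,Y^k)\to(S^*,Y^*)$ along a subsequence, on which we may assume $J_{k-1}=J$. Then $Y^{k-1}\to Y^*$ as well, so $J\in\mathcal J(Y^*)$. The vector $S^*$ vanishes on $J$ and equals $r(Y^*)$ elsewhere. By (16),
$$\mathcal L_{\theta_\infty}(S^*,Y^*)=F_{\theta_\infty}(Y^*),\qquad \nabla_Y\mathcal L_{\theta_\infty}(S^*,Y^*)=\nabla f_J(Y^*)=0.$$
This proves 2).

For 3), note that $\|r^{k+1}-r^k\|\le\sqrt N\,d_k\to0$. If entry $i$ changes label between $k$ and $k+1$, then both $r_i^k$ and $r_i^{k+1}$ equal $\varepsilon_i\theta_\infty+o(1)$ for a common sign $\varepsilon_i$. On $J_k\cap J_{k+1}$ the residuals are bounded, so $r_ix_i=r_i(m_i-r_i)$ changes by $o(1)$. Hence, whenever $J_{k+1}\ne J_k$,
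$$q_\sigma^{k+1}-q_\sigma^k=\theta_\infty A_\sigma+o(1),$$
where $A_\sigma$ is formed from $J_k$, $J_{k+1}$, these signs, and $\theta_\infty$. There are finitely many choices of sets and signs, so statement 3) of Lemma 4 gives $\max_\sigma|A_\sigma|\ge c$. Thus $\sum_\sigma(|q_\sigma^k|+|q_\sigma^{k+1}|)\ge c$ at every sufficiently late change. Statement 3) of Lemma 3 finishes the proof. ∎

## Appendix D: Proof of Theorem 2

If $\theta_\infty\notin\Theta(m)$, then $\theta_\infty>0$. By (16) and Lemma 4, all members of $\mathcal J(Y^*)$ then have the same size, as claimed in a).

*Local inequalities.* Let $F^*=\lim F_{\theta_k}(Y^k)$, and define
$$j_k=P-|J_k|,\qquad t_k=\theta_k^2-\theta_\infty^2,\qquad V_k=F_{\theta_k}(Y^k)-F^*,\qquad u_k=V_k-j_kt_k.$$
Both $t_k$ and $V_k$ decrease to zero, and (13) reads
$$V_{k+1}\le V_k-d_k^2-j_k(t_k-t_{k+1}).\tag{17}$$
Choose a ball $B$ centered at $Y^*$ so small that $J_k\in\mathcal J(Y^*)$ whenever $k$ is large and $Y^k\in B$. This is possible because there are finitely many inlier sets. Shrink $B$ so that (5) holds on it for these sets and, in case b), so that the assumed sum is finite.

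For $J\in\mathcal J(Y^*)$ we have $F^*=f_J(Y^*)+(P-|J|)\theta_\infty^2$. Therefore, for large $k$ with $Y^k\in B$, Lemma 3 gives
$$u_k=f_{J_k}(Y^k)-f_{J_k}(Y^*),\qquad |u_k|^\alpha\le Cd_k.\tag{18}$$
Since $u_k$ may be negative, we use the odd function $\varphi(u)=\operatorname{sign}(u)|u|^{1-\alpha}$. It is increasing and satisfies $\varphi(u+\delta)-\varphi(u)\le2\delta^{1-\alpha}$ for $\delta\ge0$. As $d_k$ is bounded and $2\alpha\ge1$, (18) gives $(|u_k|+d_k^2)^\alpha\le Cd_k$. Integrating $\varphi'$ over $[u_k-d_k^2,u_k]$ then yields
$$d_k\le C\big[\varphi(u_k)-\varphi(u_k-d_k^2)\big].\tag{19}$$

Call an interval $[p,q]$ of large indices a *stretch* if $Y^k\in B$ and $j_k$ is constant on it. By (17), $u_{k+1}\le u_k-d_k^2$ for $p\le k<q$. Thus (19) telescopes to
$$\sum_{k=p}^qd_k\le C(u_p-u_q+d_q^2)^{1-\alpha}\le C(V_p-V_{q+1})^{1-\alpha}.\tag{20}$$

*Reduction.* It suffices to find $\epsilon_K\to0$, independent of $L$, such that
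$$Y^K,\dots,Y^L\in B\quad\Longrightarrow\quad\sum_{k=K}^Ld_k\le\epsilon_K.\tag{21}$$
Indeed, choose a large $K$ for which $\|Y^K-Y^*\|+\epsilon_K/\sqrt{2\lambda}$ is less than the radius of $B$. By induction, the run stays in $B$ from then on. Hence $\sum d_k<\infty$, and the limit must be $Y^*$.

*Case a).* The interval $[K,L]$ is one stretch, so (21) holds with $\epsilon_K=CV_K^{1-\alpha}$.

For all large $k$ we now have $u_{k+1}\le u_k-d_k^2$. Since $u_k\to0$, it follows that $u_k\ge0$. By (18) and (19),
$$d_k^2\le u_k,\qquad u_{k+1}\le u_k-cu_k^{2\alpha},\qquad \sum_{l\ge k}d_l\le Cu_k^{1-\alpha}.\tag{22}$$
If $\alpha=1/2$, then $u_k$ decays geometrically. If $\alpha>1/2$, convexity gives $u_{k+1}^{1-2\alpha}-u_k^{1-2\alpha}\ge(2\alpha-1)c$ as long as the terms are positive. So $u_k=O(k^{-1/(2\alpha-1)})$. This proves (7).

*Case b).* Put $\Psi_k=\sum_{j=0}^P\varphi(V_k-jt_k)$. By (17) and (19), the term with $j=j_k$ decreases by at least $cd_k$ at step $k$. The argument of every other term increases by at most $P(t_k-t_{k+1})$. Hence
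$$d_k\le C(\Psi_k-\Psi_{k+1})+C(t_k-t_{k+1})^{1-\alpha}.$$
Sum over $K\le k\le L$. Use $t_k-t_{k+1}\le2\theta_1(\theta_k-\theta_{k+1})$ for $k<L$, and $t_L-t_{L+1}\le t_K$ for the last term. This gives (21) with
$$\epsilon_K=C(V_K+t_K)^{1-\alpha}+C\sum_{k>K:\,Y^k\in B}(\theta_{k-1}-\theta_k)^{1-\alpha}.$$

*Case c).* First consider the indices in $[K,L]$ with $V_k\ge2Pt_k$. For these, $u_k\ge V_k/2$, so $V_k^\alpha\le Cd_k$. The derivation of (19), applied to $V_k$, gives $d_k\le C[\varphi(V_k)-\varphi(V_{k+1})]$. These indices contribute at most $CV_K^{1-\alpha}$.

Every other index has $t_k>0$ and lies in one of the sets
$$E_\tau=\{k\in[K,L]:\ \tau/2<t_k\le\tau,\ V_k<2P\tau\},\qquad \tau=t_K,\ t_K/2,\ t_K/4,\dots$$
By monotonicity, each $E_\tau$ is an interval. We count the changes of $j_k$ in it. If $k,k+1\in E_\tau$ and $j_k\ne j_{k+1}$, then $V_k=u_k+j_kt_k$ gives
$$\tau/2<|j_k-j_{k+1}|\,t_{k+1}\le|u_k|+|u_{k+1}|+(V_k-V_{k+1})+P(t_k-t_{k+1}).$$
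One of the four terms on the right exceeds $\tau/8$. For the last two terms, this happens at most $16P$ and $4P$ times, respectively. If $|u_k|>\tau/8$, then (18) gives $d_k^2\ge c\tau^{2\alpha}$. Since $\sum_{k\in E_\tau}d_k^2\le2P\tau$, there are at most $C\tau^{1-2\alpha}$ such indices.

Because $\tau\le t_1$ and $1-2\alpha\le0$, the interval $E_\tau$ therefore splits into $\nu\le C\tau^{1-2\alpha}$ stretches. The decreases of $V$ over them total at most $2P\tau$. By (20) and Hölder's inequality,
$$\sum_{k\in E_\tau}d_k\le C\nu^\alpha\tau^{1-\alpha}\le C\tau^{1-2\alpha^2}.$$
The exponent is positive, so the sum over $\tau$ converges. Thus (21) holds with $\epsilon_K=C(V_K^{1-\alpha}+t_K^{1-2\alpha^2})$. ∎

## Appendix E: Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3:* Let $Y^*$ be an accumulation point. Once convergence is proved, criticality follows from Theorem 1.

Suppose $\theta_\infty=0$. For $J\in\mathcal J(Y^*)$, (16) gives $r_J(Y^*)=0$. By (6), near $Y^*$,
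$$f_J(Y)=\|x_J(Y)-x_J(Y^*)\|^2\le C\|\nabla f_J(Y)\|^2.$$
So $1/2$ is an exponent, and case c) of Theorem 2 applies. Since $\|S^{k+1}-r^k\|\le\sqrt P\,\theta_k$, we also have $S^k\to r(Y^*)$.

Suppose $\theta_\infty>0$. By (16) and Lemma 4, $\mathcal J(Y^*)$ consists of a single set $J$. This is the only use of the hypothesis $\theta_\infty\ne|m_i|$. Case a) of Theorem 2 gives finite length and (7). As $Y^k\to Y^*$, we have $J_k=J$ eventually, so $S^k$ converges by (2).

By (6) and Lemma 3, $\|x_J(Y^k)-x_J(Y^*)\|\le Cd_k$ for large $k$. The sequence $(d_k)$ is summable. Also, (22) and the decay of $u_k$ give $d_k^2\le u_k=o(1/k)$, because $\alpha<1$. This proves (8).

Under the constant rank assumption, $x_J$ maps a neighborhood of $Y^*$ onto a smooth submanifold. Its tangent space at $x_J(Y^*)$ is the range of the Jacobian, which is orthogonal to $r_J(Y^*)$ by (16). With $w=x_J(Y)-x_J(Y^*)$, we obtain
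$$|f_J(Y)-f_J(Y^*)|=\big|\|w\|^2-2\langle r_J(Y^*),w\rangle\big|\le C\|w\|^2\le C\|\nabla f_J(Y)\|^2.$$
Thus (7) holds with $\alpha=1/2$, and (2) transfers the rate to $S^k$. ∎

*Proof of Proposition 1:* For 1), there is $\delta>0$ such that $d_k^2+d_{k+1}^2\ge\delta$ for all large $k$ with $J_{k+1}\ne J_k$. Otherwise, boundedness and Lemma 3 would give a point satisfying (16) for two different sets, contrary to Lemma 4.

Put $W_k=f_{J_k}(Y^k)+(P-|J_k|)\theta_\infty^2\ge0$. The set $J_{k+1}$ attains the minimum in (1) for $\theta_{k+1}$ at $Y^{k+1}$. Hence
$$W_{k+1}\le W_k-d_k^2+P\,|\theta_{k+1}^2-\theta_\infty^2|\cdot\mathbf 1_{\{J_{k+1}\ne J_k\}}.$$
For $k\ge K$ with $K$ large, the last term is at most $\delta/4$. If $\nu$ changes occur at indices in $[K,L]$, then
$$0\le W_{L+2}\le W_K-\nu\delta/2+(\nu+1)\delta/4.$$
So $\nu$ is bounded, and $J_k=J$ eventually.

Take an accumulation point $Y^*$. Case a) of Appendix D now applies with $t_k$ replaced by $0$ and $V_k=u_k=f_J(Y^k)-f_J(Y^*)$. The rest of the proof of Theorem 3 is unchanged.

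For 2), suppose that a pair $(J_k,J_{k+1})$ of distinct sets occurs infinitely often. By boundedness, both sets belong to $\mathcal J(Y^*)$ for some $Y^*$. The magnitudes of generic data are distinct, so Lemma 4 shows that the sets differ only in $i$. Hence $J_k\setminus\{i\}=J$ eventually.

Every accumulation point is critical for $f_J$ or for $f_{J\cup\{i\}}$. By Lemma 5, the bounded sequence $x_J(Y^k)$ has finitely many accumulation points. Its increments tend to zero, so it converges. ∎

## Appendix F: Proof of Theorem 4

*Statement 1).* Let $\Lambda$ be the countable set of linear forms on $\mathbb R^\Phi$ with rational coefficients summing to zero. For each $r$, we can write $\operatorname{MAD}(r)=\ell(r)$ with $\ell\in\Lambda$ supported on entries satisfying
$$|r_j-\operatorname{Med}(r)|\le2\operatorname{MAD}(r).\tag{23}$$
Indeed, the MAD averages one or two absolute deviations, each at most twice the MAD. The one or two entries defining the median have the smallest deviations.

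In addition to genericity, we impose the following conditions for all $i\in\Phi$ and $\ell\in\Lambda$.

(i) $|m_i|\ne\theta_0$ and $|m_i|\ne\kappa\ell(m)$.

(ii) $|m_i|\ne\kappa\ell(r(Y))$ whenever $\operatorname{supp}\ell\subseteq J$, $i\notin J$, and $\nabla f_J(Y)=0$.

Condition (i) excludes a null set, because the coefficients of $\kappa\ell(m)\pm m_i$ have nonzero sum. For fixed $i,\ell,J$, the data violating (ii) form a semialgebraic set. By Lemma 5, for almost all $m_J$ only finitely many values of $m_i$ belong to it. It is therefore null by Fubini's theorem.

Let $G_J$ be the map $Y^k\mapsto Y^{k+1}$ obtained by prescribing $J_k=J$. It is real analytic on the whole space, because $\lambda>0$ makes each normal matrix in (3) invertible. Also $G_J(0)=0$. For each finite composition $G$ of these maps, including the identity, the analytic function
$$Y^1\mapsto\kappa\ell\big(r(G(Y^1))\big)-|m_i|$$
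is nonzero at the origin by (i). Its zero set is null. Discard these countably many null sets. For all remaining initial points,
$$\theta_k\ne|m_i|\quad\text{for all finite }k\text{ and all }i.\tag{24}$$

Generic data have no zero entry, so Theorem 3 covers $\theta_\infty=0$. Let $\theta_\infty>0$ and assume (9). By Appendix E, it suffices to find one accumulation point at which $\mathcal J(Y^*)$ is a singleton. Suppose there is none. By Lemma 4, $\theta_\infty=|m_i|$ for a unique $i$, and every $\mathcal J(Y^*)$ contains a set omitting $i$.

Call $k$ a *record* if $\theta_k<\theta_{k-1}$. Suppose first that $Y^k\to Y^*$ along a sequence of records. By continuity,
$$\theta_\infty=\kappa\operatorname{MAD}(r(Y^*))=\kappa\ell(r(Y^*)),$$
with $\ell$ as in (23). By (9) and (23), every $j\in\operatorname{supp}\ell$ has $|r_j(Y^*)|<\theta_\infty$. By (16), these entries belong to every member of $\mathcal J(Y^*)$. Choosing a member that omits $i$ contradicts (ii).

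Otherwise, each bounded set contains $Y^k$ for only finitely many records $k$. Case b) of Theorem 2 then shows that $Y^k$ converges. Hence there are finitely many records in total, and $\theta_k=|m_i|$ eventually. This contradicts (24).

*Statement 2).* The set $\mathbb G$ has a bounded number of points in each interval $(2^e,2^{e+1}]$. For every $\gamma>0$, it follows that
$$\sum_k(\theta_{k-1}-\theta_k)^\gamma\le\sum_{g\in\mathbb G,\ g\le\theta_0}g^\gamma<\infty.$$
So case b) of Theorem 2 applies for all data. The set $\mathbb G$ is closed and countable. Thus $\theta_\infty\in\mathbb G$, while almost all data have no $|m_i|$ in $\mathbb G$. Theorem 3 gives the remaining claim. ∎

## Appendix G: Proofs of Propositions 2 and 3

*Proof of Proposition 2:* Let $s_2$ be the smaller singular value of the observed $2\times2$ block in the second frontal slice. For $m$ near (10), define
$$\mathcal U_m=\{Y:\ a_1,a_2,b_1,b_2,c_1>0,\ \ f_\Phi(Y)<m_{111}^2+s_2^2+\delta\}.$$
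These conditions are open in $(m,Y)$. To see that $\mathcal U_m$ is nonempty, take $c_1=1$, $a_1=b_1=t$ small, $a_2=m_{211}/t$, and $b_2=m_{121}/t$, and fit the block optimally.

On $\mathcal U_m$ we have $r_{111}^2=(|m_{111}|+x_{111})^2>m_{111}^2$, and the block contributes at least $s_2^2$. For the data (10), the block has singular values $4$ and $2$, and its unique best rank-one approximation has all entries equal to $2$. Take $\delta$ small and $m$ close to (10). By compactness, every residual on $\mathcal U_m$ is then within $0.1$, entrywise, of
$$(-1,0,0,1,1,-1,-1),$$
in the order of (10), and $x_{121},x_{211}\ge1/2$. This vector has median $0$ and MAD $1$, so $\operatorname{MAD}(r)\ge0.8$ on $\mathcal U_m$. While the run stays in $\mathcal U_m$, we have $\theta_k>3.5$, and every entry is an inlier.

Start in $\mathcal U_m$. Each core update does not increase $f_\Phi$, which is convex along the update segment. The segment could therefore leave $\mathcal U_m$ only where one of the five positive factors vanishes. This is impossible, since $x_{121}=a_1b_2c_1$ and $x_{211}=a_2b_1c_1$ are at least $1/2$ up to the first exit. Hence the run stays in $\mathcal U_m$.

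By Lemma 3, all $q_\sigma^k$ tend to zero along a common subsequence. The slices of $a_2$, $b_2$, and $a_1$ give, along it,
$$r_{211}x_{211}\to0,\qquad r_{121}x_{121}\to0,\qquad r_{111}x_{111}+r_{121}x_{121}\to0.$$
Thus $r_{111}^2+r_{121}^2+r_{211}^2\to m_{111}^2$ along the subsequence. The two groups of observations share no factor, so (3) separates, and this sum of squares is itself nonincreasing. It therefore converges along the whole sequence, which forces $x_{111}\to0$ from above. Finally,
$$x_{221}=x_{121}x_{211}/x_{111}\to\infty.\qquad∎$$

*Proof of Proposition 3:* Put $v=(a_2/a_1,\,b_2/b_1,\,c_2/c_1)$ and $p=a_1b_1c_1$. We work in a region where $a_1,b_1,c_1\in[2,3]$ and both $\|v\|$ and $|12-p|$ are small.

In this region the residual is close to $(0,0,0,0,-6,-6,-6,10)$, whose MAD is $3$. Since $3\kappa>10$, the threshold stays at $10$. All entries except possibly $(2,2,2)$ are inliers. That entry is an inlier exactly when $x_{222}=pv_1v_2v_3>0$.

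With the bounded quantity $g=m_{222}-S_{222}$, update (3) for $a$ gives
$$v_1^+=\frac{b_1c_1(-6v_2-6v_3+gv_2v_3)+\lambda a_1v_1}{b_1c_1(12-6v_2v_3)+\lambda a_1},\qquad a_1^+=a_1+\frac{b_1c_1(12-p)}{b_1^2c_1^2+\lambda}+O(\|v\|^2).\tag{25}$$
The other two updates are symmetric. For either label, one sweep therefore gives $v^+=Tv+O((\lambda+\|v\|)\|v\|)$, where
$$T=\begin{pmatrix}0&-1/2&-1/2\\0&1/4&-1/4\\0&1/8&3/8\end{pmatrix}.$$
The eigenvalues of $T$ are $0$, $\omega$, and $\bar\omega$, with $\omega=(5+\mathrm i\sqrt7)/16$. Its range is the plane $v_1+v_2+2v_3=0$. Choose real-linear coordinates $(z,w)\in\mathbb R\times\mathbb C$ in which $T(z,w)=(0,\omega w)$.

Start from $a_1=b_1=c_1=12^{1/3}$, $z=0$, and $w\ne0$, with $\epsilon=\lambda+|w|$ small. As long as the run remains in the region, induction gives
$$|z_k|\le C\epsilon|w_k|,\qquad w_{k+1}/w_k=\omega+O(\epsilon),\tag{26}$$
with absolute constants. In particular, $v^k$ decays geometrically.

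By (25), each core update multiplies $12-p$ by $O(\lambda)$ and adds $O(\|v\|^2)$. It moves the leading factor by $O(|12-p|+\|v\|^2)$. The defects $|12-p|$ and these movements thus have total $O(\|v^1\|^2)$. For small $\epsilon$, the run never leaves the region, and the cores converge.

On the plane $z=0$, the cubic $v_1v_2v_3$ vanishes on three distinct lines. They cut the $w$-plane into six sectors, one of which has angle at least $60^\circ$. The cubic has opposite signs on this sector and on its antipode. For small $\epsilon$, by (26), these signs persist along the run whenever $w_k$ lies in the central $40^\circ$ of either sector.

Since $\arg\omega\approx27.9^\circ$, the argument of $w_k$ advances by between $20^\circ$ and $35^\circ$ at every step. It therefore visits both central sectors infinitely often. On the visits to one of them, $S_{222}^{k+1}=0$. On the visits to the other, $S_{222}^{k+1}=r_{222}^k\to10$. ∎

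## References

[1] X. P. Li, Z.-Y. Wang, Z.-L. Shi, H. C. So, and N. D. Sidiropoulos, "Robust tensor completion via capped Frobenius norm," *IEEE Trans. Neural Netw. Learn. Syst.*, 2023, doi: 10.1109/TNNLS.2023.3236415.

[2] Q. Zhao, G. Zhou, S. Xie, L. Zhang, and A. Cichocki, "Tensor ring decomposition," 2016, *arXiv:1606.05535*.

[3] H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, "Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka–Łojasiewicz inequality," *Math. Oper. Res.*, vol. 35, pp. 438–457, 2010. Theorem numbering follows *arXiv:0801.1780*.

[4] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, vol. 137, pp. 91–129, 2013.

[5] Y. Xu and W. Yin, "A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion," *SIAM J. Imag. Sci.*, vol. 6, pp. 1758–1789, 2013.

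[6] S. Deng, I. Ben Ayed, and H. Sun, "A preconditioned alternating minimization framework for nonconvex and half quadratic optimization," 2021, *arXiv:2107.13755*.

[7] G. Van Dessel and F. Glineur, "Global and local approaches for the minimization of a sum of pointwise minima of convex functions," 2025, *arXiv:2501.19372*.

[8] T. Blumensath and M. E. Davies, "Iterative thresholding for sparse approximations," *J. Fourier Anal. Appl.*, vol. 14, pp. 629–654, 2008.

[9] M. Fornasier and R. Ward, "Iterative thresholding meets free-discontinuity problems," *Found. Comput. Math.*, vol. 10, pp. 527–567, 2010.

[10] S. Łojasiewicz, "Une propriété topologique des sous-ensembles analytiques réels," in *Les Équations aux Dérivées Partielles*. Paris, France: CNRS, 1963, pp. 87–89.

[11] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, pp. 531–547, 2005.

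[12] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Berlin, Germany: Springer, 1998.

[13] W. Pawłucki, "Le théorème de Puiseux pour une application sous-analytique," *Bull. Polish Acad. Sci. Math.*, vol. 32, pp. 555–560, 1984.

[14] K. Kurdyka and A. Parusiński, "$w_f$-stratification of subanalytic functions and the Łojasiewicz inequality," *C. R. Acad. Sci. Paris Sér. I*, vol. 318, pp. 129–133, 1994.

[15] N. Gillis and F. Glineur, "Low-rank matrix approximation with weights or missing data is NP-hard," *SIAM J. Matrix Anal. Appl.*, vol. 32, pp. 1149–1165, 2011.
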